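# Frame-Free Gradient Formation Control Below the Rigidity Threshold in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines when rigidity is needed for formation control by smooth, memoryless gradient laws. The agents are single integrators that do not communicate and measure only the relative positions of their neighbors, in unaligned frames of common handedness. We prove that every potential available to such agents is a sum of invariant clique terms and a signed area or volume. For generic formations in dimension $d\ge3$ this makes rigidity necessary. In the plane it does not. We characterize by a counting condition the graphs on which some generic planar formation can be stabilized, and show that each of them stabilizes an open set of formations almost globally. Generic planar formations of $n\ge3$ agents need at least $3(n-1)/2$ links. Every planar formation of distinct points can be stabilized almost globally on a suitably chosen graph with $3n/2+O(n/\log n)$ links, whereas rigidity takes $2n-3$. A single orbit of a planar point group needs exactly $n$.

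## 1. Introduction

Gradient laws are a standard tool in the formation control of multi-agent systems (MAS). In the distance-based scheme (Krick et al. (2009); Oh and Ahn (2014)), each agent measures the relative positions of its neighbors in its own frame and descends a common potential. It needs no compass, memory or communication. The price is a rigid interaction graph, which in $\mathbb R^2$ has at least $2n-3$ links, and convergence is in general only local.

Symmetry has been proposed as a way around this requirement. Zelazo et al. (2024) use $(1+1/|\Gamma|)n$ links for formations with a free symmetry group $\Gamma$. Martinez and Zelazo (2025) reach $\mathcal C_{nv}$-symmetric configurations on cycle graphs with $n-1$ links and one anchored agent. These gradient laws, however, evaluate expressions $p_i-\tau p_j$ with $\tau$ a rotation or reflection. They therefore need an agreed origin and, for reflections, an agreed orientation. This leaves open whether links can be saved with only the information that distance-based control uses, and how much of the saving is due to symmetry.

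Existing frame-free gradient designs rely on some form of rigidity. Sakurama et al. (2015, 2019) showed that distributed potentials are sums over cliques, and were led to a condition called clique rigidity. Anderson et al. (2017) add signed triangle areas to rigid formations. Fathian et al. (2021) compute Hermitian complex Laplacians by semidefinite programming, under a universal rigidity assumption. Sparser graphs are known to suffice if the law is not a gradient (Lin et al. (2014); Jing et al. (2018)). Trees suffice if the agents exchange scalars (Zhao et al. (2026); Bautista Villar et al. (2026)).

This work treats the whole class of smooth gradient laws that use only relative positions in local frames of common handedness. The starting point is that an invariant sum of clique terms need not be a sum of invariant clique terms. The area enclosed by a cycle is an example, and it acts on the agents as a pressure. We obtain the following results.

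1. Signed areas and volumes are the only additional terms (Theorem 1). Consequently, rigidity is necessary for generic formations if $d\ge3$, or if the potential must also be invariant under reflections (Theorem 2).
2. In the plane, an orbit of $n\ge3$ points under a point group needs exactly $n$ links, and $k$ orbits need at most $n+3(k-1)$ (Theorem 3). One cubic law, independent of $n$, forms the regular polygon on an oriented cycle almost globally (Theorem 4).
3. The graphs on which some generic planar formation can be stabilized are exactly those satisfying the counting condition (9) below (Theorem 5).
4. When the graph may be chosen, the least number of links for a generic planar formation is $(3/2+o(1))n$, for local and for almost global convergence alike (Theorem 6).

The necessity statements concern potentials that are smooth on the whole configuration space. Collision avoidance is not considered.

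*Notations.* The graph $\mathcal G=(\mathcal V,\mathcal E)$ is simple and undirected, with $\mathcal V=\{1,\dots,n\}$ and $n\ge3$. The cycle graph is $C_n$. The state is $p\in(\mathbb R^d)^n$ with $d\ge2$, and $p_X$ is its restriction to $X\subseteq\mathcal V$. A *formation* $q$ is a configuration of distinct points. It is *generic* if its coordinates are algebraically independent over $\mathbb Q$, as holds for almost every $q$. Its orbit under the group $SE(d)$ of direct isometries is $\mathcal O(q)$. We identify $\mathbb R^2$ with $\mathbb C$, write $\iota=\sqrt{-1}$, and set $\mathcal S(q)=\operatorname{span}_{\mathbb C}\{\mathbf 1,q\}$. The conjugate transpose of $M$ is $M^H$.

## 2. Preliminaries

This section collects the notions from rigidity theory that we need and introduces the matrices behind the planar results.

### 2.1 Rigidity and cycles

A framework $(\mathcal G,q)$ is *rigid* if every configuration near $q$ with the same edge lengths is congruent to $q$. For generic $q$ this depends only on $\mathcal G$ and $d$, and is equivalent to infinitesimal rigidity (Asimow and Roth (1978)). In the plane it means that the rigidity matrix has rank $2n-3$.

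A configuration that is congruent and close to $q_X$ is its image under an element of $SE(d)$. If $q_X$ affinely spans $\mathbb R^d$, this follows by continuity. Otherwise one may compose with a reflection that fixes $q_X$.

Let $\mathcal K$ be the simplicial complex of cliques of $\mathcal G$, including $\emptyset$. A *$(d-1)$-cycle* is a real combination $f=\sum f_\sigma\sigma$ of oriented cliques with $d$ vertices such that $\partial f=0$. Set
$$\operatorname{Vol}_f(p)=\sum_\sigma f_\sigma\det(p_\sigma).$$
Translating $p$ by $x$ adds $\sum_\tau(\partial f)_\tau\det(x,p_\tau)=0$, so $\operatorname{Vol}_f$ is $SE(d)$-invariant. For $d=2$, a cycle is a circulation: $f_{ji}=-f_{ij}$ and $\sum_jf_{ij}=0$.

**Proposition 1** (Fogelsanger (1988)). *Let $d\ge3$, and let $f$ be a nonzero $(d-1)$-cycle whose support is minimal under inclusion. Then the vertices and edges of the simplices in its support form a graph that is generically rigid in $\mathbb R^d$.*

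The statement fails for $d=2$, because polygons flex.

### 2.2 Hermitian stresses

**Definition 1.** A *Hermitian stress*, or simply a *stress*, of a planar framework $(\mathcal G,q)$ is a Hermitian matrix $Q$ with $Q\mathbf 1=Qq=0$ and $Q_{ij}=0$ for distinct nonadjacent $i,j$. It is *full* if $\operatorname{Null}(Q)=\mathcal S(q)$. It is *stabilizing* if it is full and positive semidefinite (PSD).

Write $Q_{ij}=-(w_{ij}+\iota f_{ij})$ for $i\neq j$, with $w$ symmetric and $f$ antisymmetric. Stresses correspond exactly to the solutions of
$$\sum_jf_{ij}=0,\qquad \sum_j(w_{ij}+\iota f_{ij})(q_j-q_i)=0\qquad(i\in\mathcal V),\tag{1}$$
and
$$p^HQp=\sum_{ij\in\mathcal E}w_{ij}|p_i-p_j|^2+2\operatorname{Vol}_f(p).\tag{2}$$
A complete graph always has a stabilizing stress, namely the orthogonal projector onto $\mathcal S(q)^\perp$. Stresses of subgraphs are padded with zeros.

Lift the agents to the points $P_i=(q_i,|q_i|^2)\in\mathbb R^3$, no three of which are collinear. Let $\mathcal R_{ij}$ be the two-dimensional space of functionals
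$$x\mapsto\langle\phi,x_i-x_j\rangle,\qquad \phi\perp P_i-P_j,$$
on $(\mathbb R^3)^n$. Set $\mathcal R(\mathcal G)=\sum_{ij\in\mathcal E}\mathcal R_{ij}$ and $\rho(\mathcal G)=\dim\mathcal R(\mathcal G)$. This is the row space of the bearing rigidity matrix of the lifted framework. Its common null space consists of the *redrawings*, that is, the $x$ with $x_i-x_j\parallel P_i-P_j$ on all edges.

For $|X|\ge2$, let $\mathcal R(X)$ be the space of the complete graph on $X$. A redrawing of a nondegenerate triangle scales its three sides equally. Hence the redrawings of this complete graph are the $x$ that are *trivial* on $X$, meaning $x_i=\lambda P_i+s$ for all $i\in X$. Thus
$$\dim\mathcal R(X)=\mu(X):=3|X|-4,$$
and $\mathcal R(X\cup Y)=\mathcal R(X)+\mathcal R(Y)$ whenever $|X\cap Y|\ge2$.

**Lemma 1.** *Stresses correspond bijectively, edge by edge, to linear relations among the spaces $\mathcal R_{ij}$, $ij\in\mathcal E$. In particular, they form a real space of dimension $2|\mathcal E|-\rho(\mathcal G)$.*

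*Proof.* Set
$$\phi_{ij}=\big(f_{ij}(q_i+q_j)-\iota w_{ij}(q_j-q_i),\,-f_{ij}\big)\in\mathbb C\times\mathbb R.\tag{3}$$
Then $\phi_{ji}=-\phi_{ij}$, and $(w_{ij},f_{ij})\mapsto\phi_{ij}$ is a linear bijection onto $(P_i-P_j)^\perp$. The first component equals $-\iota(w_{ij}+\iota f_{ij})(q_j-q_i)+2f_{ij}q_i$. So (1) holds if and only if $\sum_j\phi_{ij}=0$ for every $i$, which says that the corresponding functionals sum to zero. ∎

## 3. Frame-Free Gradient Formation Control

We first describe all potentials available to the agents, and then apply the description to symmetric formations.

### 3.1 Problem setup

The agents obey
$$\dot p_i=u_i=-\nabla_{p_i}F(p),\qquad i\in\mathcal V.\tag{4}$$

**Definition 2.** A function $F\in C^\infty(\mathbb R^{dn})$ is *admissible* on $\mathcal G$ if it is $SE(d)$-invariant and each $\nabla_{p_i}F$ depends only on the positions of $i$ and its neighbors.

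These are exactly the smooth potentials for which each agent can evaluate (4) from the relative positions of its neighbors in an arbitrary right-handed frame. Indeed, such an evaluation requires $\nabla F$ to be equivariant. Then $F(gp)-F(p)$ is independent of $p$ and defines a continuous homomorphism $SE(d)\to\mathbb R$, which must vanish.

**Definition 3.** A formation $q$ is *stabilizable* on $\mathcal G$ if some admissible $F$ makes $\mathcal O(q)$ locally asymptotically stable. It is *almost globally stabilizable* if some admissible $F$ makes $\mathcal O(q)$ locally exponentially stable and makes almost every solution converge to a point of $\mathcal O(q)$.

**Lemma 2.** *Let $F$ be admissible.*

*i) If $\mathcal O(q)$ is locally asymptotically stable, then $F(p)>F(q)$ for all $p\notin\mathcal O(q)$ near $q$. In particular, $\nabla F(q)=0$.*

*ii) Suppose $F$ is a polynomial whose sublevel sets are bounded once the centroid is fixed. Suppose $q$ is a critical point with PSD Hessian whose null space is the tangent space of $\mathcal O(q)$. Suppose the Hessian has a negative eigenvalue at every critical point outside $\mathcal O(q)$. Then $F$ stabilizes $q$ almost globally.*

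*Proof.* i) The solution from $p$ approaches $\mathcal O(q)$, so by invariance $F$ tends to $F(q)$ along it. The solution is not stationary, so $F$ strictly decreases.

ii) The centroid is conserved, so solutions are bounded. A bounded solution of an analytic gradient flow converges to a critical point (Łojasiewicz (1984)). By the center-stable manifold theorem (Shub (1987)), the initial conditions attracted to critical points with an unstable direction lie in countably many submanifolds of positive codimension. The Hessian condition at $q$ and invariance give local exponential stability. ∎

### 3.2 The admissible potentials

The following proof combines the clique expansion familiar from the Hammersley–Clifford theorem with Weil's zigzag in a double complex (Bott and Tu (1982)).

**Theorem 1.** *A function $F$ is admissible on $\mathcal G$ if and only if*
$$F(p)=\sum_{C\in\mathcal K}F_C(p_C)+\operatorname{Vol}_f(p),\tag{5}$$
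*where each $F_C$ is smooth and $SE(d)$-invariant and $f$ is a $(d-1)$-cycle. If $F$ is also invariant under reflections, one may take $f=0$.*

*Proof.* Functions of the form (5) are admissible. For the converse, let $\mathcal A^j$ be the space of smooth $j$-forms in an auxiliary point $x\in\mathbb R^d$ that depend smoothly on $p$ and are invariant under the simultaneous action of $SE(d)$ on $(p,x)$.

Let $T_i$ substitute $x$ for $p_i$ in the coefficients of a form. The $T_i$ are commuting projections of $\mathcal A^j$. Hence $\mathcal A^j=\bigoplus_{S\subseteq\mathcal V}\mathcal N^j_S$, where $\mathcal N_S^j$ is the image of $\prod_{i\in S}(1-T_i)\prod_{i\notin S}T_i$. The forms that depend on $p$ only through $p_C$ make up $\bigoplus_{S\subseteq C}\mathcal N_S^j$. In particular, $\mathcal N^j_\emptyset$ consists of the constant $SO(d)$-invariant forms. It is zero for $0<j<d$ and is spanned by the volume form $\nu$ for $j=d$.

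For $\sigma\in\mathcal K$ set
$$\mathcal A^j(\sigma)=\bigoplus_{S:\,S\cup\sigma\in\mathcal K}\mathcal N_S^j.$$
This is the span of the forms that depend on a single clique containing $\sigma$. So the exterior derivative $\mathrm d$ in $x$ maps it into $\mathcal A^{j+1}(\sigma)$. For $k\ge-1$, let $\mathcal D_k^j$ be the space of chains $\sum\beta_\sigma\sigma$ with $|\sigma|=k+1$ and $\beta_\sigma\in\mathcal A^j(\sigma)$. The simplicial boundary $\partial$ maps $\mathcal D^j_k$ to $\mathcal D^j_{k-1}$ and commutes with $\mathrm d$.

The complex $(\mathcal D^j_\bullet,\partial)$ is the direct sum, over $S\in\mathcal K$, of the augmented chain complexes of $\{\sigma:\sigma\cup S\in\mathcal K\}$ with coefficients in $\mathcal N^j_S$. For $S\ne\emptyset$ this simplicial complex is a cone, so the summand is exact. Therefore $\mathcal D^j_\bullet$ is exact for $0<j<d$. For $j=d$, every cycle is a boundary plus $\nu$ times a real cycle.

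Since $\nabla_{p_i}\nabla_{p_j}F=0$ for distinct nonadjacent $i,j$, we have $(1-T_i)(1-T_j)F=0$ for such pairs. Thus $F\in\mathcal D^0_{-1}$. The augmentation is onto, so $F=\partial\alpha_0$ for some $\alpha_0\in\mathcal D^0_0$. Using $\mathrm dF=0$ and $\mathrm d^2=0$, we successively find $\alpha_k\in\mathcal D_k^k$ and a real $(d-1)$-cycle $g$ such that
$$\mathrm d\alpha_{k-1}=\partial\alpha_k\quad(0<k<d),\qquad \mathrm d\alpha_{d-1}=\partial\alpha_d+\nu g.$$

For $\beta\in\mathcal D^k_k$ and $\gamma\in\mathcal D^k_{k-1}$, integrate over affine simplices:
$$I(\beta)=\sum_\sigma\int_{[p_\sigma]}\beta_\sigma,\qquad J(\gamma)=\sum_\tau\int_{[0,p_\tau]}\gamma_\tau .$$
Stokes' theorem gives $J(\partial\beta)=I(\beta)-J(\mathrm d\beta)$. Since $J(F)=F$ and $\mathrm d\alpha_d=0$, repeated use of this identity yields
$$F=\sum_{k=0}^d(-1)^kI(\alpha_k)+\frac{(-1)^d}{d!}\operatorname{Vol}_g.$$
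Each $I(\alpha_k)$ is a sum of smooth invariant functions of single cliques, which proves (5). Averaging (5) with its mirror image cancels the volume term and gives the last claim. ∎

**Theorem 2.** *For $d\ge3$, a generic formation is stabilizable on $\mathcal G$ if and only if $\mathcal G$ is generically rigid in $\mathbb R^d$. The same holds for $d=2$ if potentials are required to be invariant under reflections.*

*Proof.* On a rigid graph the distance-based potential stabilizes $q$ (Krick et al. (2009); Oh and Ahn (2014)).

If $\mathcal G$ is not rigid, there are configurations $p$ arbitrarily near $q$ that have the same edge lengths and are not congruent to $q$. Every clique term in (5) takes the same value at $p$ and $q$. For $d\ge3$, write $f$ as a sum of cycles of minimal support. By Proposition 1, the vertices of each such cycle are moved by a single element of $SE(d)$, so $\operatorname{Vol}_f(p)=\operatorname{Vol}_f(q)$. In the reflection-invariant case, take $f=0$. Either way $F(p)=F(q)$, and Lemma 2(i) rules out stability. ∎

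From now on $d=2$. The next two statements connect potentials with stresses.

**Lemma 3.** *Let $q$ be a critical point of (5) at which no triangle of $\mathcal G$ is collinear. Then there is a $w$ such that $(w,f)$ is a stress.*

*Proof.* The gradient of $F_C$ at $q$ annihilates infinitesimal isometries, and the clique $C$ is infinitesimally rigid at $q$. So this gradient is a combination of the gradients of $|p_i-p_j|^2$ with $i,j\in C$. Hence, for some $w$, the form (2) has the same gradient as $2F$ at $q$, namely zero. This is (1). ∎

**Proposition 2.** *Let $Q$ be a stabilizing stress of $(\mathcal G,q)$, and let $ab\in\mathcal E$. Then*
$$F(p)=\tfrac12p^HQp+\tfrac14\big(|p_a-p_b|^2-|q_a-q_b|^2\big)^2\tag{6}$$
*is admissible and stabilizes $q$ almost globally.*

*Proof.* Admissibility follows from (2). With $h=|p_a-p_b|^2-|q_a-q_b|^2$, the critical points satisfy
$$Qp+h\,(p_a-p_b)(\mathrm e_a-\mathrm e_b)=0,$$
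where $\mathrm e_a,\mathrm e_b$ are standard basis vectors. Multiplying by $q^H$ gives $h\,(p_a-p_b)=0$, and then $Qp=0$. So $p=c\mathbf 1+sq$ with $|s|\in\{0,1\}$.

On $\mathcal S(q)$ the potential is a positive multiple of $(|s|^2-1)^2$, so the Hessian has a negative direction at $s=0$. At $q$ the Hessian is $z^HQz+2\langle q_a-q_b,z_a-z_b\rangle^2$. It is PSD and vanishes exactly on infinitesimal isometries. Finally, the first term of (6) bounds the distance to $\mathcal S(q)$, and the second then bounds $|s|$. Lemma 2(ii) applies. ∎

The first term of (6) alone gives the matrix-weighted Laplacian law $\dot p=-Qp$, which converges exponentially to the orthogonal projection of $p(0)$ onto $\mathcal S(q)$. The second term anchors the scale on a single link.

### 3.3 Symmetric formation control

Stabilizing stresses can be assembled from pieces.

**Lemma 4.** *i) If two sets of agents have stabilizing stresses and share at least two agents, the sum is a stabilizing stress of their union.*

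*ii) Two disjoint sets with stabilizing stresses, each containing a link, can be joined by three links so that the union has one. A single further agent can be attached by two links.*

*Proof.* A null vector of the sum has the form $c\mathbf 1+sq$ on each set, and two agents determine $(c,s)$. This gives i). For ii), take links $aa'$ and $bb'$ in the two sets. Add $ab$, $a'b$ and $a'b'$, and apply i) along the triangles $aa'b$ and $a'bb'$. A single agent is joined to both ends of a link. ∎

For angles $\theta_1,\dots,\theta_m\in(0,\pi)$ with $m\ge3$, and indices modulo $m$, define
$$W_\theta(z)=\sum_{k=1}^m\Big(\cot\theta_k\,|z_{k+1}-z_k|^2-2\det(z_k,z_{k+1})\Big).\tag{7}$$
This is the discrete conformal energy (Pinkall and Polthier (1993)) of an inscribed polygon.

**Lemma 5.** *Let $q_1,\dots,q_m$ lie counterclockwise on a circle, with the arc from $q_k$ to $q_{k+1}$ subtending the angle $2\theta_k$. Then the matrix of $W_\theta$ is a stabilizing stress of $(C_m,q)$.*

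*Proof.* Let $m=3$ and $c_k=\cot\theta_k$. As a Hermitian form in $z_2-z_1$ and $z_3-z_2$, $W_\theta$ has positive diagonal entries $c_1+c_3$ and $c_2+c_3$, and off-diagonal entries $c_3\pm\iota$. Since $\sum\theta_k=\pi$, its determinant is $c_1c_2+c_1c_3+c_2c_3-1=0$. So it is PSD of rank one. It vanishes at $q$, because on the unit circle $|q_{k+1}-q_k|=2\sin\theta_k$ and $\det(q_k,q_{k+1})=\sin2\theta_k$.

For $m>3$, triangulate the polygon and add the forms of the triangles. The two angles opposite a diagonal sum to $\pi$, so the cotangent terms on that diagonal cancel. The determinant terms cancel as well. The sum is $W_\theta$, and Lemma 4(i) applies. ∎

Every orbit of a planar point group lies on a circle. This is the feature of symmetry that saves links when there is no common frame.

**Theorem 3.** *Consider a MAS of $n\ge3$ agents (4) and a planar formation $q$.*

*i) $q$ is not stabilizable on any graph with fewer than $n$ links.*

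*ii) If $q_1,\dots,q_n$ lie on a circle in this order, then $q$ is almost globally stabilizable on $C_n$. Conversely, a non-collinear formation that is stabilizable on $C_n$ lies on a circle.*

*iii) If $q$ consists of $k$ orbits of a finite planar point group, it is almost globally stabilizable on a graph with at most $n+3(k-1)$ links.*

*Proof.* i) Such a graph is disconnected or a tree. In the first case, translating one component preserves (5). In the second, $f=0$, and rotating a leaf about its neighbor preserves (5). Both contradict Lemma 2(i).

ii) The first claim follows from Lemma 5 and Proposition 2, after reversing the labels if needed. For the converse we may assume $n\ge4$. The circulation $f$ in (5) is constant along the cycle.

If $f=0$, then $F$ depends only on edge lengths. At a non-collinear polygon these $n$ functions have independent gradients. Their common level set has dimension $n>3$, contradicting Lemma 2(i).

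So $f\ne0$. By Lemmas 3 and 1, the vectors $\phi_{k,k+1}$ in (3) are all equal, and their last coordinate is nonzero. The lifted points therefore lie in a non-vertical plane, which means that $q$ lies on a circle.

iii) Use a cycle on each orbit with at least three agents, and one link with the zero stress on each orbit with two. Join these and attach the remaining agents by Lemma 4(ii). If all orbits are single agents, start from any pair. Proposition 2 finishes the proof. ∎

The converse in ii) reflects the known fact that critical points of area on a polygonal linkage are inscribed polygons (Panina and Khimshiashvili (2009)).

**Example 1.** For the regular hexagon, (7) gives
$$u_k=\sqrt3\,(p_{k+1}+p_{k-1}-2p_k)-\iota\,(p_{k+1}-p_{k-1}).$$
The eigenvalues of $Q$ are $0$, $2\sqrt3$ and $4\sqrt3$, each twice. Six links thus produce a $\mathcal C_{6v}$-symmetric configuration with no prescribed center or mirror. A generically rigid graph would have nine.

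For regular polygons the agents need not even know $n$. Each only has to distinguish its successor from its predecessor.

**Theorem 4.** *Let $n\ge3$ agents on $C_n$ apply*
$$u_k=(|\delta_k|^2-\iota)\,\delta_k-(|\delta_{k-1}|^2+\iota)\,\delta_{k-1},\qquad\delta_k=p_{k+1}-p_k.\tag{8}$$
*Then the counterclockwise regular $n$-gon of side $\sqrt{\cot(\pi/n)}$ is stabilized almost globally.*

*Proof.* The law descends the admissible potential $F=\sum_k\big(\tfrac14|\delta_k|^4-\det(p_k,p_{k+1})\big)$, whose sublevel sets are bounded for a fixed centroid.

Taking moduli in $u_k=0$ shows that all sides of an equilibrium have the same length $\ell$. If $\ell=0$, the Hessian is $-2\sum\det(z_k,z_{k+1})$, which takes negative values. Otherwise write $\ell^2=\cot\theta$ with $0<\theta<\pi/2$. Then $\delta_k=e^{2\iota\theta}\delta_{k-1}$, so $\theta=s\pi/n$ for an integer $1\le s<n/2$. The Hessian is
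$$W_\theta(z)+2\sum_k\langle\delta_k,z_{k+1}-z_k\rangle^2,$$
with all angles in (7) equal to $\theta$. For $s=1$, Lemma 5 shows that it is PSD and vanishes exactly on infinitesimal isometries.

For $s\ge2$, put $h=\pi/n$ and choose $z$ with $z_{k+1}-z_k=2\iota\cos(2hk)\,\delta_k$. These differences consist of the Fourier modes $s\pm1$, so they sum to zero and $z$ exists. They are orthogonal to $\delta_k$. Evaluating $W_\theta$ on the two modes gives
$$n\ell^2\big(2\cot\theta-\cot(\theta-h)-\cot(\theta+h)\big)=n\ell^2\Big(\frac{\sin2\theta}{\sin^2\theta}-\frac{\sin2\theta}{\sin^2\theta-\sin^2h}\Big)<0.$$
Lemma 2(ii) applies. ∎

## 4. Interaction Graphs for Generic Planar Formations

We now drop all symmetry and ask which graphs can still hold a formation. A *cover* of $\mathcal G$ is a family $\mathcal X$ of vertex sets of size at least two such that every edge lies within a member. It is *proper* if no member is the whole vertex set. Write $\mu(\mathcal X)=\sum_{X\in\mathcal X}\mu(X)$.

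**Definition 4.** A graph on $n\ge3$ vertices is *inflatable* if
$$\sum_{X\in\mathcal X}(3|X|-4)\ge3n-3\quad\text{for every proper cover }\mathcal X.\tag{9}$$

We show that this is the exact condition. We first compute $\rho$, then pass from full stresses to stabilizing ones, and finally construct full stresses.

### 4.1 The rank of the lifted framework

In this subsection $q$ is generic. The rank formula below is known for generic points of $\mathbb R^3$ (Whiteley (1996)). Our points lie on a paraboloid, so a separate proof is needed.

Call a family of sets *dependent* if the sum of its spaces $\mathcal R(X)$ is not direct. Call it *minimal dependent* if, in addition, it becomes independent whenever a member is deleted or a member of size at least three loses a vertex. Every dependent family reduces to a minimal one by these operations.

**Lemma 6.** *In a minimal dependent family $\mathcal X$, some vertex $v$ lies in exactly two members, $\{v,c\}$ and $Y$, with $|Y|\le3$.*

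*Proof.* Let $U$ be the union of the members. Deleting a pair, or removing one vertex from a larger member, lowers $\mu(\mathcal X)$ by at most three and leaves a direct sum inside $\mathcal R(U)$. Hence $\mu(\mathcal X)\le3|U|-1$.

Take a nontrivial relation $\sum r_X=0$ with $r_X\in\mathcal R(X)$. If $v$ lay in only one member $X$, then $r_X$ would not involve $x_v$. It would then belong to $\mathcal R(X-v)$, or vanish if $|X|=2$, contradicting minimality. So each vertex of $U$ lies in at least two members.

Give $v$ the weight $\sum_{X\ni v}(3-4/|X|)$. The weights sum to $\mu(\mathcal X)<3|U|$, so some weight is below three. A member contributes $1$ if it has size two, $5/3$ if it has size three, and at least $2$ otherwise. The claim follows. ∎

**Lemma 7.** *Every graph satisfies $\rho(\mathcal G)=\min\mu(\mathcal X)$, where the minimum is over all covers.*

*Proof.* Every cover has $\mu(\mathcal X)\ge\rho(\mathcal G)$. Call a maximal set $X$ with $\mathcal R(X)\subseteq\mathcal R(\mathcal G)$ a *body*. The bodies form a cover, and two of them share at most one vertex. It suffices to show that they are independent.

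Suppose not. Reduce them to a minimal dependent family $\mathcal X$, and take $v,c,Y$ from Lemma 6. The sets $Y$ and $\{v,c\}$ lie in different bodies, so $c\notin Y$. We show that every redrawing of $\mathcal X$ is trivial on $Y\cup\{c\}$. This set then lies in a body, which meets both of those bodies in two vertices, a contradiction.

Form $\mathcal X_0$ by deleting $\{v,c\}$ and replacing $Y$ by $Y-v$, discarding the latter if it is a singleton. Let $M$ be the space of redrawings of $\mathcal X$ on $\mathcal V$, and let $M_0$ be that of $\mathcal X_0$ on $\mathcal V-v$. Restriction embeds $M$ in $M_0$, and $M_0$ does not depend on $q_v$. Since $\mathcal X_0$ is independent and $\mathcal X$ is not,
$$\dim M\ge\dim M_0+4-\big(\mu(\mathcal X)-\mu(\mathcal X_0)\big).\tag{10}$$

If $Y=\{v,a\}$, then (10) says that every $x\in M_0$ extends to $v$. Thus $\det(x_a-x_c,\,P_a-P_c,\,P_v-P_c)=0$ on $M_0$. By genericity this holds for every position of $P_v$ on the paraboloid, which lies in no plane. So $x_a-x_c\parallel P_a-P_c$, and every element of $M$ is trivial on $\{v,a,c\}$.

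If $Y=\{v,a,b\}$, then (10) says that $M$ has codimension at most one in $M_0$. For $x\in M_0$ write $x_a=\lambda P_a+s$ and $x_b=\lambda P_b+s$, and put $r(x)=x_c-\lambda P_c-s$. Then $x$ extends to $v$ exactly when $r(x)\parallel P_c-P_v$. Hence $r(M_0)\ne\mathbb R^3$. By genericity $P_c-P_v\notin r(M_0)$, so $r=0$ on $M$. Every element of $M$ is therefore trivial on $\{v,a,b,c\}$. ∎

**Lemma 8.** *If $\mathcal G$ is inflatable, then $\rho(\mathcal G)=3n-4$. Otherwise it has a proper cover with $\mathcal R(\mathcal G)=\bigoplus_{X\in\mathcal X}\mathcal R(X)$. This cover satisfies $\mu(\mathcal X)\le3n-4$, and each clique of size at least two lies in exactly one member.*

*Proof.* A cover containing $\mathcal V$ has $\mu\ge3n-4$, so Lemma 7 gives the first claim. If $\mathcal G$ is not inflatable, the minimum in Lemma 7 is attained by a proper cover, and comparing dimensions gives the direct sum.

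By directness, each edge lies in exactly one member. The edges of a triangle cannot lie in three different members, since their spaces together have dimension five. If two of them lie in one member, so does the third. Hence all edges of a clique lie in one member. ∎

### 4.2 Existence of stabilizing stresses

The existence of a full stress is decided by the vanishing of polynomials in the coordinates of $q$ with rational coefficients. It therefore holds at all generic $q$ or at none. In the first case we call $\mathcal G$ *full*.

The next proof adapts an idea of Connelly et al. (2020), which rests on the orthogonal representations of Lovász et al. (1989).

**Lemma 9.** *If $\mathcal G$ is inflatable and full, then all formations in some nonempty open set have a stabilizing stress on $\mathcal G$.*

*Proof.* Say that vectors in $\mathbb C^{n-2}$ are in general position if any $n-2$ or fewer of them are independent. Let $\mathcal Z_k$ be the variety of tuples $(a_i,b_i)_{i\le k}$ such that the $a_i$ are in general position, the $b_i$ are in general position, and $a_i^Tb_j=0$ for distinct nonadjacent $i,j$.

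An inflatable graph has no isolated vertex, so each vertex has at most $n-2$ non-neighbors. The linear conditions on $(a_{k+1},b_{k+1})$ are therefore independent, and $\mathcal Z_{k+1}$ is Zariski open in a vector bundle over $\mathcal Z_k$.

Call a tuple *real* if $a_i=\bar b_i$ for all $i$. Over a real tuple the fiber has the form $\bar L\times L$, in which the pairs $(\bar b,b)$ are Zariski dense. By induction, real tuples are Zariski dense in every $\mathcal Z_k$.

Write a point of $\mathcal Z_n$ as two matrices $A,B$ with columns $a_i,b_i$. Let $\mathcal T(A,B)$ be the space of complex matrices $M$ that vanish at distinct nonadjacent pairs and satisfy $M\operatorname{Null}(B)=0$ and $M^T\operatorname{Null}(A)=0$. Both null spaces have constant dimension two, so the condition
$$\dim\mathcal T(A,B)\le s:=2|\mathcal E|-(3n-4)\tag{11}$$
is Zariski open. When the null spaces are conjugate, $\mathcal T$ is closed under $M\mapsto M^H$. Its complex dimension then equals the real dimension of its Hermitian part.

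Factor a full stress at a generic $q$ as $A^TB$. No nonzero vector of $\mathcal S(q)$ has two zero entries, so the columns are in general position and $(A,B)\in\mathcal Z_n$. This point satisfies (11) by Lemmas 1 and 8. By density, some real point $(\bar B',B')$ satisfies (11) too.

By general position, no nonzero vector of $\operatorname{Null}(B')$ has two zero entries. So this plane contains a vector with no zero entry. Let $\Delta$ be the diagonal matrix of that vector. Then $\Delta^HB'^HB'\Delta$ is PSD with null space $\mathcal S(q')$ for a formation $q'$, and it is a stabilizing stress of $(\mathcal G,q')$.

By (11), the stress space at $q'$ has dimension at most $s$, which by Lemma 1 is the least possible. Hence (1) has constant rank near $q'$, and the stress extends continuously to nearby formations. Its $n-2$ positive eigenvalues stay positive. ∎

We use the following observation twice.

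(∗) *Let $M_0,M_1$ be Hermitian matrices annihilating $\mathcal S(q)$. If the form $M_0$ restricted to $\operatorname{Null}(M_1)$ has null space $\mathcal S(q)$, then $\operatorname{Null}(M_0+tM_1)=\mathcal S(q)$ for large $t$.*

To see this, write $\operatorname{Null}(M_1)=\mathcal S(q)\oplus N'$, and let $N''$ be a complement of $\operatorname{Null}(M_1)$. The determinant of the form $M_0+tM_1$ on $N'\oplus N''$ is a polynomial in $t$ with leading coefficient $\det(M_0|_{N'})\det(M_1|_{N''})\ne0$.

**Lemma 10.** *Every inflatable graph is full.*

*Proof.* We use induction on $n$ and, for fixed $n$, downward induction on $|\mathcal E|$. Complete graphs are full, and the only inflatable graph on three vertices is complete. So let $\mathcal G$ be inflatable and not complete.

*Step 1: It suffices to find a full subgraph $\mathcal H$, on a vertex set $U$ that is not a clique of $\mathcal G$, with $\mathcal R(\mathcal H)=\mathcal R(U)$.*

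Adding all missing edges within $U$ gives an inflatable graph, which is full by induction. By Lemma 9 it has a stabilizing stress $Q^+$ at some generic $q$. Since $\mathcal R(\mathcal H)=\mathcal R(U)$, Lemma 1 provides a stress $Q_U$ of the complete graph on $U$ that cancels $Q^+$ on the added edges.

Let $Q_{\mathcal H}$ be a full stress of $(\mathcal H,q_U)$. After padding, its null space consists of the $z$ with $z_U\in\mathcal S(q_U)$. On this space $Q_U$ vanishes, and the PSD form $Q^+$ has null space $\mathcal S(q)$. By (∗), $Q^++Q_U+tQ_{\mathcal H}$ is a full stress of $\mathcal G$ for large $t$.

*Step 2: Choice of $\mathcal H$.*

If two maximal cliques share two vertices, their union serves as $\mathcal H$ by Lemma 4(i). Assume that this does not happen. The maximal cliques form a proper cover, which is dependent by (9). Reduce it to a minimal dependent family $\mathcal X$. Let $\mathcal H$ be the union of the complete graphs on its members, and let $U$ be its vertex set. There are at least two members, and they lie in different maximal cliques, so $U$ is not a clique.

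The graph $\mathcal H$ is inflatable. Otherwise, the proper cover of Lemma 8 would divide $\mathcal X$ into proper subfamilies whose spans form a direct sum. Each subfamily is independent, so $\mathcal X$ would be independent. It follows that $\mathcal R(\mathcal H)=\mathcal R(U)$ and $|U|\ge4$. It remains to show that $\mathcal H$ is full.

*Step 3: Removing a vertex.*

Take $v,c,Y$ from Lemma 6 and put $A=Y-v$. The vertex $c$ is not in $A$ and has no neighbor in $A$, because $Y$ and $\{v,c\}$ lie in different maximal cliques. Form $\mathcal H'$ from $\mathcal H-v$ by joining $c$ to all of $A$.

The graph $\mathcal H'$ is inflatable. Otherwise, take its cover from Lemma 8 and add $v$ to the member containing the clique $A\cup\{c\}$. This gives a proper cover of $\mathcal H$ with $\mu\le3|U|-4$, which is impossible. By induction, $\mathcal H'$ is full.

Next we show that
$$\rho(\mathcal H-v)\ge\rho(\mathcal H')-|A|+1,\qquad\text{where }\rho(\mathcal H')=3|U|-7.\tag{12}$$
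Take a cover of $\mathcal H-v$ with $\mu=\rho(\mathcal H-v)$. If it contains $U-v$, then (12) is clear. Otherwise add the member $\{v,c\}$. If $|A|=1$, also add $Y$. If $|A|=2$, add $v$ to a member containing $A$. The result is a proper cover of $\mathcal H$, and $\mu$ has grown by $|A|+3$. Now (9) gives (12).

Fix a generic formation on $U-v$, and let $\Sigma$ be the stress space of $\mathcal H'$. Its full stresses form a dense open subset $\Sigma^\circ$. The real-linear map
$$\pi:\Sigma\to\mathbb C^A,\qquad\pi(Q')=(Q'_{ca})_{a\in A},$$
has the stresses of $\mathcal H-v$ as its kernel. By Lemma 1 and (12), its rank is at least $|A|+1$.

*Step 4: Restoring the vertex.*

Suppose $A=\{a\}$. Then $\pi(\Sigma^\circ)$ is open and dense in $\mathbb C$. The map $\alpha\mapsto\alpha-|\alpha|^2$ is a local diffeomorphism at $0$, so it sends some nonempty open set into $\pi(\Sigma^\circ)$. Choose $\alpha$ in that set so that $q_v=\alpha q_a+(1-\alpha)q_c$ makes $q_U$ generic. Choose $Q'\in\Sigma^\circ$ with $Q'_{ca}=\alpha-|\alpha|^2$, and define $\xi$ by
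$$\xi^Hz=z_v-\alpha z_a-(1-\alpha)z_c.$$
Then $Q'-\xi\xi^H$ vanishes at $ca$, so it is a stress of $\mathcal H$. For a null vector $z$, row $v$ gives $\xi^Hz=0$, and then $Q'z=0$. So this stress is full.

Suppose $A=\{a,b\}$. Then $\pi(\Sigma)$ has real dimension at least three, so it meets every complex line through the origin of $\mathbb C^2$ nontrivially. Hence the smooth map
$$\alpha(Q')=Q'_{ca}/y,\qquad\text{defined where }y=Q'_{ca}+Q'_{cb}\ne0,$$
is onto $\mathbb C$. By Sard's theorem it is a submersion on a nonempty open set, so $\alpha(\Sigma^\circ)$ has interior. Choose $Q'\in\Sigma^\circ$ so that $q_v=\alpha q_a+(1-\alpha)q_b$ makes $q_U$ generic. Write $q_c=\beta q_a+(1-\beta)q_b$, and define
$$\xi^Hz=z_v-\alpha z_a-(1-\alpha)z_b,\qquad\eta^Hz=z_c-\beta z_a-(1-\beta)z_b.$$
The matrix
$$Q'+y\,\eta\xi^H+\bar y\,\xi\eta^H+t\,\xi\xi^H$$
annihilates $\mathcal S(q_U)$ and vanishes at $ca$ and $cb$, so it is a stress of $\mathcal H$. On $\operatorname{Null}(\xi^H)\cong\mathbb C^{U-v}$ its form equals $Q'$. By (∗), it is full for large $t$. ∎

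### 4.3 The characterization

**Theorem 5.** *Consider a MAS of $n\ge3$ planar agents (4) with interaction graph $\mathcal G$. The following are equivalent.*

*i) $\mathcal G$ is inflatable.*

*ii) Every formation in some nonempty open set is almost globally stabilizable on $\mathcal G$, by a potential of the form (6).*

*iii) Some generic formation is stabilizable on $\mathcal G$.*

*Proof.* Lemmas 10 and 9 and Proposition 2 show that i) implies ii). Generic formations are dense, so ii) implies iii).

Suppose now that $\mathcal G$ is not inflatable and that a potential (5) stabilizes a generic $q$. By Lemmas 2(i) and 3, its circulation $f$ belongs to a stress $(w,f)$. Take the proper cover $X_1,\dots,X_t$ of Lemma 8. Since the spaces $\mathcal R(X_k)$ form a direct sum, Lemma 1 shows that the restriction of $(w,f)$ to the edges within each $X_k$ is again a stress. In particular, $f$ restricts to a circulation on each $X_k$. Every clique of size at least two also lies within some $X_k$. So, up to a constant, $F$ is a sum of invariant functions of the $p_{X_k}$.

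Make each $X_k$ complete. The rigidity matrix of the resulting graph has rank at most
$$\sum_k(2|X_k|-3)=\frac23\sum_k\mu(X_k)-\frac t3\le2n-\frac{8+t}3.$$
For $t\ge2$ this is less than $2n-3$. For $t\le1$ the left side is less than $2n-3$ because the cover is proper. Hence there are $p\notin\mathcal O(q)$ arbitrarily near $q$ in which each $X_k$ has moved by a direct isometry. They satisfy $F(p)=F(q)$, contradicting Lemma 2(i). ∎

**Example 2.** Every generically rigid graph is inflatable, by iii). Lemma 11 below gives inflatable graphs with $\lceil3(n-1)/2\rceil$ links, such as the wheel with three spokes and each rim edge subdivided. It has $7$ agents and $9$ links, against $11$ for rigidity.

The number of links alone does not decide the question. The truncated tetrahedron has $12$ vertices and $18$ edges, but its four triangles and six remaining edges form a cover with $\mu=32<33$.

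## 5. The Least Number of Links

Theorem 5 fixes the graph and finds formations. We now fix the formation and choose the graph. The building block is a wheel with about half of its spokes removed.

**Lemma 11.** *Let $q_0,q_1,\dots,q_m$ be a planar formation with $m\ge3$, and put $\zeta_j=1/(q_j-q_0)$.*

*i) If the $\zeta_j$ are the vertices of a strictly convex polygon, then $q$ has a stabilizing stress on a graph with at most $\lceil3m/2\rceil+1$ links. For generic $q$, $\lceil3m/2\rceil$ links suffice.*

*ii) If the $\zeta_j$ are collinear, then $m+1$ links suffice.*

*Proof.* Let $M$ be a Hermitian PSD matrix of order $m$ with null space $\mathbb C\mathbf 1$. Define $Q$ by
$$z^HQz=y^HMy,\qquad y_j=\zeta_j(z_j-z_0).$$
Then $Q$ is PSD with null space $\mathcal S(q)$, and for $j,k\ge1$,
$$Q_{jk}=\bar\zeta_jM_{jk}\zeta_k,\qquad Q_{j0}=-\bar\zeta_j(M\zeta)_j.$$
So $Q$ uses the links of $M$, and uses the spoke $0j$ only when $(M\zeta)_j\ne0$.

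For ii), order the $\zeta_j$ along their line. Let $M$ be the Laplacian of the path with weights $1/|\zeta_{j+1}-\zeta_j|$. Only the two end spokes are needed.

For i), order the $\zeta_j$ counterclockwise, with exterior angles $\tau_j$ summing to $2\pi$. Averaging over cyclic shifts gives a set $T$ of $\lfloor m/2\rfloor$ pairwise non-consecutive vertices with $\sum_{j\in T}\tau_j\le\pi$. If equality holds, drop one vertex from $T$. Equality imposes a nontrivial algebraic condition, since moving one vertex of $T$ changes only its own angle in this sum. So it does not occur for generic $q$.

For $j\in T$, assign to each of the two sides at $j$ the angle opposite it in the triangle $\zeta_{j-1}\zeta_j\zeta_{j+1}$. These two angles sum to $\tau_j$. Assign small positive angles to the remaining sides, so that $\sum\theta_k<\pi$. Let $M$ be the matrix of $W_\theta$.

Increase all the angles to values $\theta'_k$ with sum $\pi$. Lemma 5 gives $W_{\theta'}\ge0$, and the cotangent is strictly decreasing. Hence $M$ is PSD with null space $\mathbb C\mathbf 1$. For $j\in T$, row $j$ of $M$ equals row $j$ of the stress that Lemma 5 assigns to the triangle $\zeta_{j-1}\zeta_j\zeta_{j+1}$. Thus $(M\zeta)_j=0$, and $2m-|T|$ links suffice. ∎

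**Theorem 6.** *Consider a MAS of $n\ge3$ planar agents (4).*

*i) No generic formation is stabilizable on a graph with fewer than $\lceil3(n-1)/2\rceil$ links.*

*ii) Every formation in some nonempty open set is almost globally stabilizable with exactly $\lceil3(n-1)/2\rceil$ links.*

*iii) Every formation is almost globally stabilizable on some graph with at most $3n/2+Kn/\log n$ links, where $K$ is an absolute constant.*

*Proof.* i) Apply Theorem 5, and use in (9) the cover by single edges.

ii) For $n=3$ use the triangle. For $n\ge4$, apply Lemma 11(i) with $m=n-1$ to a generic formation whose inverted points are in convex position. Proposition 2 and Theorem 5 then give the open set.

iii) For bounded $n$, Lemma 4(ii) suffices, so let $n$ be large. Any $N$ distinct points contain $N^{1/3}$ collinear points or $N^{1/3}$ points with no three collinear. Indeed, the lines through pairs of a maximal subset of the second kind cover all $N$ points. Moreover, any $4^r$ points with no three collinear contain the vertices of a convex $r$-gon (Erdős and Szekeres (1935)).

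While at least $\sqrt n$ agents remain, choose one of them as $q_0$ and apply these facts to the inverted positions of the others. This yields $m\ge c\log n$ agents, with $c>0$ absolute, to which Lemma 11 applies. Remove them together with $q_0$. The removed group has a stabilizing stress with at most $3m/2+2$ links.

There are $O(n/\log n)$ groups. By Lemma 4(ii), joining them costs three links per group, and each of the fewer than $\sqrt n$ remaining agents costs two. The total is at most $3n/2+O(n/\log n)$, and Proposition 2 applies. ∎

## 6. Conclusion

This paper described all smooth gradient laws that integrator agents can implement from relative positions in unaligned frames of common handedness. For generic formations, rigidity is necessary in dimension three and higher. In the plane, the areas enclosed by cycles replace it by the weaker condition (9). When the graph is chosen for the formation, the optimal number of links is $(3/2+o(1))n$ for generic planar shapes and exactly $n$ for a single orbit of a point group, with almost global convergence in both cases.

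Three questions remain open: whether the error term in Theorem 6(iii) can be made constant, which formations a given inflatable graph can stabilize, and how many links point group symmetry saves in $\mathbb R^3$.
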